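\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{infthm}[theorem]{Informal Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\tg}{\texttt{textGrain}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\blk}{\mathrm{blk}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GM}{\mathrm{GM}}
\newcommand{\fix}{\mathrm{fix}}
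\DeclareMathOperator{\avg}{avg}
\title{\tg\ can be easier to detect than Gumbel-max:\\ what are repeated contexts worth?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A text watermark derives its pseudorandom seed from a short context window, so a context that recurs reuses its seed. When no context recurs, \citet{bb} find that \tg\ is harder to detect than Gumbel-max. We ask how the comparison changes when contexts do recur. In our model the vocabulary is fixed and the schedule of visits is deterministic. All visits to a context share a dominant token, the other tokens have total probability of order $\Delta\to0$, and each visit carries the watermark independently with probability $\eps\le1/2$. The detector does not know the language model. First, for every schedule, we find the detection boundary of Gumbel-max and the best boundary available to any memoryless unbiased watermark. Second, suppose that unwatermarked tokens are as predictable as the model's. Then three visits per context move the boundary of fixed-column \tg\ from $p+q=1/2$ to $2p+q=1$, where $\eps\asymp n^{-p}$ and $\Delta\asymp n^{-q}$, and under Zipf frequencies it is detectable in a region where Gumbel-max is not. Third, with any fixed entropy fraction $\beta\in(0,1)$ and at least $\Delta^{-1}\log(1/\Delta)$ columns, \tg\ reaches the best boundary within a factor $\log(1/\Delta)$, for all schedules and edit rates at once. This factor is unavoidable for schemes chosen without knowing the schedule and the edit rate, and the statement fails for $\beta=1$. Finally, a single parameter-free test, valid for every text independent of the seeds, delivers these guarantees up to a factor $\log\log n$.
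\end{abstract}

\section{Introduction}

An unbiased watermark couples each token with a keyed pseudorandom seed while preserving the next-token distribution (NTP) on average. In the Gumbel-max watermark \citep{aaronson}, the seed and the NTP determine the token. The \tg\ watermark \citep{textgrain} lets the seed remove at most a fraction $\beta$ of the entropy, so that responses stay diverse under a fixed key. \citet{bb} compare the two on edited low-entropy text. They report that \tg\ with a fixed number of columns has the smaller detectable region, and that more columns can at best close the gap.

Their analysis gives every position a fresh seed, and they leave repeated contexts open. Yet repetition is the situation for which \tg\ retains entropy, and it is common when many responses produced under one key are examined together. We show that the retained entropy can then be an advantage for detection.

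We first recall the two schemes. Let $P$ be an NTP on a vocabulary of size $V$, with entropy $H(P)$. The \tg\ seed is $\zeta=(g,Z,J)$, with independent components. Here $g$ maps tokens to $B$ blocks, $Z$ is a $B\times m$ table of i.i.d.\ standard Gumbel variables, and $J$ is uniform on $[m]$. Let $P^{\blk}_b$ be the mass of block $b$. For a coupling $\pi$ of $P^{\blk}$ with the uniform law on $[m]$, let $\KL(\pi)$ be its mutual information. The scheme solves
\begin{equation}\label{eq:ot}
\text{maximize }\ \sum_{b,j}\pi(b,j)Z_{bj}\quad\text{subject to}\quad \KL(\pi)\le\beta H(P),
\end{equation}
and samples from
\[
Q(w\mid P,\zeta)=m\,\pi(g(w),J)\,P_w/P^{\blk}_{g(w)}.
\]
The pivot of a token $w$ is $Y(w)=\exp(-e^{-Z_{g(w),J}})$. For Gumbel-max, the seed consists of i.i.d.\ uniform pivots $Y(w)$, and the output maximizes $Y(w)^{1/P_w}$. In both schemes $Y(w)$ is uniform on $(0,1)$ for each fixed $w$.

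Now let $n$ tokens be spread over $K$ contexts, with context $i$ visited $N_i$ times. Three questions arise.
\begin{itemize}
\item A repeated visit brings no new seed. Does it bring new evidence?
\item Is Gumbel-max still easier to detect than \tg?
\item Which unbiased watermark is easiest to detect, and must it be tuned to the amount of repetition and editing?
\end{itemize}

\begin{infthm}
In the model of Section~\ref{sec:model}, let a fraction $\eps\asymp n^{-p}$ of the visits be watermarked, and let the token uncertainty be $\Delta\asymp n^{-q}$ with $0<q<1$. Suppose that unwatermarked tokens have uncertainty $O(\Delta)$. Let $K\asymp n^h$ contexts have Zipf frequencies $N_i\asymp n\,i^{-1/h}$, with $0<h<1$. For $p\le q$, the detection boundary is
\begin{itemize}
\item[(i)] $2p+hq=h$ for \tg\ with fixed $m\ge2$ and fixed $\beta>0$;
\item[(ii)] $q+hp=h$ for Gumbel-max;
\item[(iii)] $p+hq=h$ for \tg\ with fixed $\beta\in(0,1)$ and $m\ge\Delta^{-1}\log(1/\Delta)$.
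\end{itemize}
No memoryless unbiased watermark improves on (iii).
\end{infthm}

Two effects are at work. Under \tg, the pivot of a rare token has a bias of constant order. At a fresh context the detector cannot tell that the token is rare, so the bias is diluted among $1/\Delta$ ordinary tokens. Repeated visits reveal which token is the rare one. Gumbel-max benefits from this too, but it confines all its rare tokens to a fraction $O(\Delta)$ of the seeds. At those contexts it emits the rare token again and again, and every copy has the same pivot.

\paragraph{Our contributions.} All of the following hold under Assumptions~\ref{ass:model} and~\ref{ass:part}.
\begin{itemize}
\item \textbf{Boundaries for arbitrary schedules.} Theorems~\ref{thm:all} and~\ref{thm:two} give the best boundary over all memoryless unbiased schemes, and the boundaries of Gumbel-max and fixed-column \tg. There are no logarithmic gaps. For fixed-column \tg, the two bounds differ only through contexts visited exactly twice. The lower bounds cover tests that use the whole seed.
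\item \textbf{The entropy budget makes \tg\ optimal.} With $0<\beta<1$ and enough columns, \tg\ is within a factor $\log(1/\Delta)$ of the best scheme for every schedule and edit rate (Theorem~\ref{thm:opt}). No untuned scheme loses less (Proposition~\ref{prop:log}). Removing the budget destroys this property (Proposition~\ref{prop:one}).
\item \textbf{An adaptive test.} Algorithm~\ref{alg} scores only the odd token out at each context. It achieves all our positive results up to a factor $\log\log n$ (Theorem~\ref{thm:test}).
\end{itemize}

\begin{table}[h]
\centering\small
\caption{\small Detectable regions when unwatermarked tokens have uncertainty $O(\Delta)$ (Corollary~\ref{cor:phase}). For pivot-based tests, the middle column is due to \citet{bb} and \citet{robust}. Setting $h=1$ in the last column gives the case of three visits per context. The last row is optimal among memoryless unbiased schemes.}\label{tab}
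\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Watermark & Fresh contexts & Zipf frequencies\\
\midrule
\tg, fixed $m\ge2$, fixed $\beta>0$ & $2p+2q<1$ & $2p+hq<h$\\
Gumbel-max & $2p+q<1$ & $\max\{q+hp,\ 2p-(1-h)q\}<h$\\
\tg, $m\ge\Delta^{-1}\log\frac1\Delta$, fixed $\beta\in(0,1)$ & $2p+q<1$ & $\max\{p+hq,\ 2p-(1-h)q\}<h$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}
Take $B=m=2$ and $\Delta=n^{-2/3}$, as in Example~1 of \citet{bb}, with $\eps=1/2$ and a fixed $\beta>0$. Let unwatermarked tokens have uncertainty $O(\Delta)$. With $n$ fresh contexts, the information in Theorem~\ref{thm:two} is of order $n^{-1/3}$ for \tg\ and $n^{1/3}$ for Gumbel-max, so only Gumbel-max is detectable. With $\sqrt n$ contexts visited $\sqrt n$ times each, the orders become $n^{1/3}$ and $n^{-1/6}$. Now only \tg\ is detectable.
\end{example}

\subsection{Notations}
The integers $V,B\ge2$ and the entropy fraction $\beta$ are fixed. All other quantities may vary along a sequence on which $\Delta\to0$, and we put $\ell=\log(1/\Delta)$. We write $\vee$ and $\wedge$ for maximum and minimum. The positive constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, do not vary along the sequence. A dyadic number is an integer power of $2$.

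\section{Detection boundaries with repeated contexts}\label{sec:model}

\subsection{Preliminaries: schemes, schedules and edits}

A \emph{scheme} consists of a law for the seed $\zeta$ and a kernel $Q(\cdot\mid P,\zeta)$ with $\E\,Q(\cdot\mid P,\zeta)=P$ for all $P$. Thus schemes are unbiased, and they keep no memory of earlier visits. A \emph{schedule} is a deterministic list $N_1,\dots,N_K\ge1$ with sum $n\ge4$. The contexts have i.i.d.\ seeds $\zeta_1,\dots,\zeta_K$, and $W_{it}$ is the token at the $t$-th visit to context $i$. For a token $a$, let
\[
\cP_a=\{P:\ \Delta\le1-P_a\le2\Delta\}.
\]

\begin{assumption}\label{ass:model}
Let $0<\eps\le1/2$ and $\Delta\le\eta\le1/2$. Under $H_0$, the array $(W_{it})$ is independent of the seeds and otherwise arbitrary. Under $H_1$, there are deterministic tokens $a_i$, NTPs $P_{it}\in\cP_{a_i}$, and laws $P'_{it}$ with $1-P'_{it}(a_i)\le2\eta$. Given the seeds, the tokens are independent and
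\[
W_{it}\sim\eps\,Q(\cdot\mid P_{it},\zeta_i)+(1-\eps)P'_{it}.
\]
\end{assumption}

This is the mixture model of \citet{robust} with shared seeds. The NTP may change between visits, provided that its dominant token does not. The new parameter $\eta$ bounds how often unwatermarked text departs from that token. The choice $\eta=\Delta$ includes resampling from the model, and $\eta=1/2$ allows arbitrary replacements.

\begin{assumption}\label{ass:part}
For \tg, there is a constant $\vartheta>0$ such that each token is alone in its block with probability at least $\vartheta$.
\end{assumption}

Independent uniform assignment to blocks gives $\vartheta=(1-1/B)^{V-1}$, and the full-vocabulary configuration gives $\vartheta=1$. This assumption is stronger than the pairwise separation in \citet{bb}. We need it only for the positive results.

\begin{definition}[Minimax total error]
For a given scheme, let
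\[
R=\inf_\phi\Bigl\{\sup_{H_0}\E\phi+\sup_{H_1}\E(1-\phi)\Bigr\},
\]
where $\phi\in[0,1]$ is any function of all the tokens and seeds.
\end{definition}

\subsection{Theoretical guarantees}

The schedule enters through $K$ and the truncated counts
\[
S(y)=\sum_{i:N_i\ge2}\bigl(N_i\wedge y^{-1}\bigr),\qquad S_3(y)=\sum_{i:N_i\ge3}\bigl(N_i\wedge y^{-1}\bigr).
\]
For $0<x\le1$, define
\[
I(x)=\eps^2\Delta x\Bigl\{K+\frac{S(\eta)}{\eta\vee\eps x}\Bigr\},\qquad I^*=I(1).
\]

\begin{theorem}[The best boundary]\label{thm:all}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:part} hold.
\begin{itemize}
\item[(a)] If $I^*\to0$, then $R\to1$ for every sequence of schemes.
\item[(b)] If $I^*\to\infty$, then $R\to0$ for \tg\ with $\beta=1$ and a number of columns chosen from $\eps,\Delta,\eta$ and the schedule.
\end{itemize}
\end{theorem}

\begin{theorem}[Gumbel-max and fixed columns]\label{thm:two}
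Under the same assumptions, put
\[
I^{\GM}=\eps^2\Delta\Bigl\{K+\frac{S(\eta\vee\eps)}{\eta\vee\eps}\Bigr\},\qquad
I^{\fix}=\eps^2\Delta^2\Bigl\{K+\frac{S(\eta)}{\eta}\Bigr\}.
\]
Let $I_3^{\fix}$ be $I^{\fix}$ with $S_3$ in place of $S$.
\begin{itemize}
\item[(a)] For Gumbel-max, $R\to1$ if $I^{\GM}\to0$, and $R\to0$ if $I^{\GM}\to\infty$.
\item[(b)] For \tg\ with fixed $m\ge2$ and $\beta\in(0,1]$, $R\to1$ if $I^{\fix}\to0$, and $R\to0$ if $I_3^{\fix}\to\infty$.
\end{itemize}
\end{theorem}

\begin{remark}[The value of a repeat]
For fixed-column \tg, a token at a context seen once contributes $\eps^2\Delta^2$. A token at a context seen between $3$ and $1/\eta$ times contributes $1/\eta$ times as much. The only difference between $I^{\GM}$ and $I^*$ is the truncation level: Gumbel-max stops gaining after $1/(\eta\vee\eps)$ visits, while the best scheme continues up to $1/\eta$. If $\eta\asymp1$, every expression in braces is of order $K$. Repeats therefore help only when unwatermarked text is also predictable.
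\end{remark}

\section{Optimality of \tg\ under a binding entropy budget}

The scheme in Theorem~\ref{thm:all}(b) depends on the edit rate and the schedule, which a provider does not know at generation time. The entropy budget removes the need to know them.

\begin{theorem}\label{thm:opt}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:part} hold, and consider \tg\ with $\beta\in(0,1)$.
\begin{itemize}
\item[(a)] If $m\ge\ell/\Delta$ and $I^*/\ell\to\infty$, then $R\to0$.
\item[(b)] Suppose only that $\liminf(\log m)/\ell>\beta$, and put $\bar x=1\wedge m\Delta$. Then $R\to1$ if $I(\bar x)\to0$, and $R\to0$ if $I(\bar x)/\ell^8\to\infty$.
\end{itemize}
\end{theorem}

The factor $\ell$ in part (a) is necessary for every scheme that is chosen from $\Delta$ alone.

\begin{proposition}\label{prop:log}
For each $\Delta$ fix a scheme, and let $\omega\to\infty$ with $\omega=o(\ell)$. Then there are schedules and $\eps\in[\Delta,1/2]$ such that, under Assumption~\ref{ass:model} with $\eta=\Delta$, we have $I^*\asymp\omega$ and $R\to1$.
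\end{proposition}

The restriction $\beta<1$ is also necessary.

\begin{proposition}\label{prop:one}
Under Assumption~\ref{ass:model}, consider \tg\ with $\beta=1$ and $m\ge1/\Delta$. If $I^{\fix}+I^{\GM}\to0$, then $R\to1$.
\end{proposition}

\begin{corollary}[Phase diagram]\label{cor:phase}
Suppose Assumptions~\ref{ass:model} and~\ref{ass:part} hold, with $\eps\asymp n^{-p}$ and $\eta\asymp\Delta\asymp n^{-q}$, where $p\ge0$ and $0<q<1$. Let $K\asymp n^h$ and $N_i\asymp n\,i^{-1/h}$ with $0<h<1$, or let $N_i\equiv3$ and $h=1$. For each row of Table~\ref{tab}, $R\to0$ under the inequality in the last column, and $R\to1$ under its strict reverse. In the last row, the negative conclusion holds for all schemes. The same statements hold for the middle column when $N_i\equiv1$.
\end{corollary}

With fresh contexts, a larger budget does not shrink the detectable region \citep[Remark 2.9]{bb}. With repeats it can. Take $h=q=1/2$, $p=1/5$ and $m\ge\ell/\Delta$. Then \tg\ is detectable for every $\beta\in(0,1)$, but not for $\beta=1$, by Proposition~\ref{prop:one}.

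\begin{remark}[Proof strategy]
An unbiased scheme has about $\Delta$ units of rare-token probability to distribute over seeds. It can give probability $x$ to a fraction $\Delta/x$ of them, for any scale $x\in[\Delta,1]$. Gumbel-max uses $x=1$, and fixed-column \tg\ uses $x\asymp\Delta$. Fresh contexts call for $x=1$, whereas repeated contexts call for $x\asymp1\wedge(\eta/\eps)$.

When the budget binds, the solution of \eqref{eq:ot} is a rescaling of the rows and columns of $(e^{\lambda Z_{bj}})$. These weights have finite mean exactly when $\lambda<1$. Lemma~\ref{lem:crit} shows that, on an event of probability bounded away from zero, spending a fraction $\beta\in(0,1)$ of the entropy forces $\lambda=1+O(1/\ell)$. At this critical value, each of the roughly $\ell$ scales receives a share of order $1/\ell$. So \tg\ contains the best scale, whichever one it turns out to be.
\end{remark}

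\section{An adaptive test}

The test takes at most one token from each context, which we call its \emph{witness}. Witnesses are chosen from the text alone. Let $Y_i(w)$ be the pivot of $w$ under the seed $\zeta_i$, and put
\[
\mathcal U=\bigl\{(2^j,2^{-k}):\ 0\le j\le\lceil\log_2n\rceil,\ 1\le k\le\lceil\log_2n\rceil\bigr\}.
\]

\begin{algo}[Odd-one-out scan at level $\alpha$]\label{alg}
\leavevmode
\begin{enumerate}
\item For each depth $L=2^j$ in the grid, form a list of witnesses.
\begin{itemize}
\item If $L=1$, take the first token of every context.
\item If $L=2$, take the second token of every context whose first two tokens differ.
\item If $L\ge4$, inspect the first $N_i\wedge L$ tokens of every context with $N_i\ge3$. If all but exactly one of them coincide, take that one.
\end{itemize}
\item Let $M_L$ be the length of the list, and let $w_i$ be the witness of context $i$ when it has one. For $(L,u)\in\mathcal U$, compute
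\[
T_{L,u}=\sum_{i\text{ with a witness}}\bigl(\ind\{Y_i(w_i)\ge1-u\}-u\bigr).
\]
\item Put $z=\log(|\mathcal U|/\alpha)$. Reject $H_0$ if, for some $(L,u)\in\mathcal U$,
\begin{equation}\label{eq:rej}
T_{L,u}>\sqrt{2uM_Lz}+z.
\end{equation}
\end{enumerate}
\end{algo}

Scanning over tail levels $u$ follows \citet{dj} and \citet{bb}. The new ingredient is the choice of tokens to score.

\begin{theorem}[Size and adaptive power]\label{thm:test}
For Gumbel-max and \tg, Algorithm~\ref{alg} has type I error at most $\alpha$ for every text independent of the seeds. Consider any of the conclusions $R\to0$ in Theorems~\ref{thm:all}, \ref{thm:two} and~\ref{thm:opt}, under its hypotheses. If the quantity required to diverge there still diverges after division by $\log\log n$, then Algorithm~\ref{alg} with $\alpha=1/\log n$ has worst-case total error tending to zero.
\end{theorem}

\begin{remark}[Deduplication is not enough]
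\citet[Section 3.2]{textgrain} sum $-\log(1-Y)$ over distinct (context, block) pairs. This keeps the rare tokens but pools them with the dominant ones. Let $m$ be fixed and $N_i\equiv3$. Replace every watermarked token by $a_i$. The resulting text is independent of the seeds and has at least $K$ scores, so its standardized sum is asymptotically standard normal. Given the seeds, the replacement affects a context with probability at most $6\eps m\Delta$. It therefore changes the sum and the number of scores by $O(n\eps\Delta)$ in $L^1$. Hence the power of the level-$\alpha$ sum test tends to $\alpha$ when $p+q>1/2$. For $\eta\asymp\Delta$, Algorithm~\ref{alg} succeeds throughout $2p+q<1$.
\end{remark}

\section{Discussion}

In our model, the entropy that \tg\ keeps for diversity also serves detection. With enough columns, it makes the scheme rate-optimal among those chosen without knowledge of the repetition and the edits. Gumbel-max can fall short of this optimum by a power of $n$.

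The model has limitations. The schedule is deterministic, so we do not treat the feedback by which a sampled token changes later contexts. Repeated visits are watermarked like any other, which excludes repeats that a generator deliberately masks. We assume that \eqref{eq:ot} is solved exactly, and our constants depend on $V$, $B$ and $\vartheta$. The results are asymptotic, and we have not measured the gain on real text.

\small
\begin{thebibliography}{99}
\bibitem[Aaronson(2023)]{aaronson} S. Aaronson. Watermarking of large language models. Talk at the Simons Institute, 2023.
\bibitem[Bhattacharyya and Bonnerjee(2026)]{bb} S. Bhattacharyya and S. Bonnerjee. textGrain watermarking is harder to detect: can sum-tests still do it optimally? arXiv:2610.17655, 2026.
\bibitem[Bouchaud and M\'ezard(1997)]{bm} J.-P. Bouchaud and M. M\'ezard. Universality classes for extreme-value statistics. \emph{J. Phys. A}, 30, 1997.
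\bibitem[Cai et~al.(2025)]{cai} T. T. Cai, X. Li, Q. Long, W. J. Su and G. G. Wen. Optimal detection for language watermarks with pseudorandom collision. arXiv:2510.22007, 2025.
\bibitem[Daniels(1945)]{daniels} H. E. Daniels. The statistical theory of the strength of bundles of threads. I. \emph{Proc. R. Soc. Lond. A}, 183, 1945.
\bibitem[Donoho and Jin(2004)]{dj} D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 32, 2004.
\bibitem[Fernandez et~al.(2023)]{bricks} P. Fernandez, A. Chaffin, K. Tit, V. Chappelier and T. Furon. Three bricks to consolidate watermarks for large language models. \emph{IEEE WIFS}, 2023.
\bibitem[Kuditipudi et~al.(2024)]{kud} R. Kuditipudi, J. Thickstun, T. Hashimoto and P. Liang. Robust distortion-free watermarks for language models. \emph{TMLR}, 2024.
\bibitem[Lattimore(2026)]{lat} T. Lattimore. Refined detection for Gumbel watermarking. arXiv:2603.30017, 2026.
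\bibitem[Li et~al.(2025)]{framework} X. Li, F. Ruan, H. Wang, Q. Long and W. J. Su. A statistical framework of watermarks for large language models: pivot, detection efficiency and optimal rules. \emph{Ann. Statist.}, 53, 2025.
\bibitem[Li et~al.(2026a)]{robust} X. Li, F. Ruan, H. Wang, Q. Long and W. J. Su. Robust detection of watermarks for large language models under human edits. \emph{J. R. Stat. Soc. B}, 2026.
\bibitem[Li et~al.(2026b)]{textgrain} X. Li et al. textGrain: entropy-calibrated watermarking for language model text. arXiv:2612.12290, 2026.
\bibitem[Lu et~al.(2024)]{lu} Y. Lu, A. Liu, D. Yu, J. Li and I. King. An entropy-based text watermarking detection method. \emph{ACL}, 2024.
\bibitem[Peyr\'e and Cuturi(2019)]{pc} G. Peyr\'e and M. Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 11, 2019.
\bibitem[Tsur et~al.(2025)]{tsur} D. Tsur et al. HeavyWater and SimplexWater: distortion-free LLM watermarks for low-entropy distributions. \emph{NeurIPS}, 2025.
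\bibitem[Wang and Li(2026)]{byte} X. Wang and R. Li. ByteMark: a unified byte-level watermark for detection across language models. arXiv:2610.14427, 2026.
\end{thebibliography}
\normalsize

\appendix
\begin{center}\Large Appendix\end{center}
Appendix~\ref{app:lit} reviews earlier work, and the remaining appendices contain the proofs. Throughout, $\Delta$ is sufficiently small.

\section{Related literature}\label{app:lit}

The pivot framework is due to \citet{framework}, and the sparse edit model to \citet{robust}. \citet{bb} apply both to \tg. Our proofs do not use their theorems. With fresh seeds and i.i.d.\ NTPs from a symmetric prior, \citet{lat} shows that Gumbel-max is nearly optimal among model-agnostic schemes. We borrow the idea of hiding the dominant token behind a symmetric prior. Our results show that this optimality need not survive seed reuse.

The closest work on repetition is \citet{cai}. They condition on the pattern of repeated seeds and pivots, and derive minimax additive rules for the Gumbel-max and inverse-transform watermarks. Both of those decoders are deterministic. Their results support the removal of duplicate scores, a practice used by \citet{bricks}. Likewise, \citet{byte} note that counting duplicates brings no gain when all scores have a common shift. We also use each seed only once per statistic. Our gain comes from using the repeats to decide which token to score, and from comparing schemes. Entropy-weighted detection \citep{lu} also favours informative positions, but it needs a model to find them.

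It is well known that Gumbel-max repeats its outputs under a reused seed \citep{kud}, and \tg\ was designed with this in mind. Watermarks based on optimal transport with a random cost table were studied by \citet{tsur}. The critical value $\lambda=1$ is the freezing point of a random energy model with exponential tails \citep{bm}. What we add is that the entropy budget holds the coupling at this point, and that this makes the watermark optimal.

\section{Lower bounds}

For $x\ge0$, write $d=\eta\vee\eps x$ and
\[
\Psi(x)=\eps^2x^2\{K+S(d)/d\}.
\]
Define $\Psi_3$ in the same way with $S_3$. Note that $I^{\GM}=\Delta\Psi(1)$, $I^{\fix}=\Psi(\Delta)$ and $I_3^{\fix}=\Psi_3(\Delta)$.

With $\tilde N_i=N_i\wedge\eta^{-1}$, context $i$ contributes $\min\{1,\tilde N_i\eps x,\tilde N_i\eps^2x^2/\eta\}$ to $\eps^2x^2S(d)/d$. Hence $\Psi\le2n$ on $[0,1]$, $\Psi_3$ is nondecreasing, and
\begin{equation}\label{eq:reg}
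\Psi(x)\le\Psi(sx)\le s^2\Psi(x),\qquad I(x)\le I(sx)\le sI(x)\qquad(s\ge1).
\end{equation}
Moreover,
\begin{equation}\label{eq:sand}
\frac{\Delta\Psi(x)}x\le I(x)\le\frac{\Delta\Psi(x)}x+\frac{\Delta\Psi(x')}{x'},\qquad x'=x\wedge\frac\eta\eps.
\end{equation}
The first inequality uses $S(d)\le S(\eta)$. The second uses $\eta\vee\eps x'=\eta$ and $x'/\eta=x/d$.

\begin{lemma}\label{lem:lb}
Fix two tokens. Let $P^{(1)}$ and $P^{(2)}$ give them probabilities $(1-\Delta,\Delta)$ and $(\Delta,1-\Delta)$. Let $x_k(\zeta)$ be the mass that $Q(\cdot\mid P^{(k)},\zeta)$ puts on the rare token. Then every scheme satisfies
\[
(1-R)^2\le C\{\E\Psi(x_1)+\E\Psi(x_2)\},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $\mathsf H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. This divergence is jointly convex, subadditive over products, and nonincreasing under Markov kernels. Total variation is at most $\mathsf H$.

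Fix a density $\varphi$ on $\mathbb R$, supported on $[1/2,1]$, with $\sqrt\varphi$ Lipschitz. Independently for each context, draw $k$ uniformly from $\{1,2\}$ and draw $\theta$ with $\theta/\eta\sim\varphi$. At all visits use the NTP $P^{(k)}$. Let the unwatermarked law give mass $\theta/(1-\eps)\le2\eta$ to the rare token and the rest to the dominant one. This defines a prior on $H_1$.

By unbiasedness, $Q$ is almost surely supported on the two tokens. Given $(k,\theta,\zeta)$, the visits are therefore i.i.d., and the rare token has probability $\theta+\eps x_k$. For the null, use the same construction with probability $\theta$. This text is independent of the seeds.

Fix $\zeta$ and $k$, and put $y=\eps x_k$ and $d=\eta\vee y$. For one visit and a given $\theta$, the squared Hellinger distance is at most
\[
\frac{y^2}{\theta+y}+\frac{y^2}{1-\theta}\le\frac{3y^2}d.
\]
For $N$ visits it is at most $3Ny^2/d$, and by convexity this bound persists after averaging over $\theta$.

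The two texts also arise from the random rates $\theta+y$ and $\theta$ through the same kernel. So the squared distance is at most
\[
\int\bigl(\sqrt{\varphi(t-y/\eta)}-\sqrt{\varphi(t)}\bigr)^2dt\le2\wedge C(y/\eta)^2\le C(y/d)^2.
\]
Together these give the bound $C(y^2/d)(N\wedge d^{-1})$, which we average over $k$ by convexity.

If $N=1$, we use a different bound. The token is then uniform on the pair under the null, and has probabilities $\frac12\pm\frac\eps2(x_1-x_2)$ under the alternative. The squared distance is at most the chi-squared divergence, which is at most $\eps^2(x_1^2+x_2^2)$.

The seed has the same law under both hypotheses, so we may average these bounds over $\zeta$. Summing over the independent contexts bounds $\mathsf H^2$ between the two mixtures by $C\{\E\Psi(x_1)+\E\Psi(x_2)\}$. Finally, $1-R$ is at most their total variation distance.
\end{proof}

\begin{proof}[Proof of the conclusions $R\to1$ in Theorems~\ref{thm:all}, \ref{thm:two} and~\ref{thm:opt}]
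We have $\E x_k=\Delta$. If $x_k\le\bar x$ almost surely, then \eqref{eq:reg} and \eqref{eq:sand} give $\Psi(x_k)\le x_kI(\bar x)/\Delta$. Hence $\E\Psi(x_k)\le I(\bar x)$.

For a general scheme, take $\bar x=1$. For \tg, $Q(w\mid P,\zeta)\le mP_w$, so we may take $\bar x=1\wedge m\Delta$. When $m$ is fixed, $I(m\Delta)\le mI(\Delta)=mI^{\fix}$. For Gumbel-max, $x_k\in\{0,1\}$, so $\E\Psi(x_k)=I^{\GM}$. In each case Lemma~\ref{lem:lb} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Take $N_i\equiv\lceil1/\Delta\rceil$, so that $S(y)=K/y$ for $y\ge\Delta$. For $\eps\in[\Delta,1/2]$, we have $K\eps\le I^*\le2K\eps$ and $\Psi(x)\le2K\min\{1,(\eps x/\Delta)^2\}$. Therefore
\[
\frac{\Psi(x)}{I^*}\le\frac{2x}\Delta\min\Bigl\{\frac{\eps x}\Delta,\frac\Delta{\eps x}\Bigr\}.
\]
The right side does not involve $K$, and its sum over dyadic $\eps$ is at most $8x/\Delta$. There are at least $\ell$ dyadic numbers in $[\Delta,1/2]$, and $\E x_k=\Delta$. So one of them satisfies $\E\Psi(x_1)+\E\Psi(x_2)\le16I^*/\ell$ for every $K$. Take $K=\lceil\omega/\eps\rceil$ and apply Lemma~\ref{lem:lb}.
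\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
When $\beta=1$, the constraint in \eqref{eq:ot} is vacuous. If the two tokens share a block, then $x_k=\Delta$. Otherwise the optimal coupling fills columns with the rare block in decreasing order of the difference between the two rows of $Z$. Then $x_k>0$ on only $\lceil m\Delta\rceil\le2m\Delta$ columns. Hence
\[
\E\Psi(x_k)\le\Psi(\Delta)+2\Delta\Psi(1)=I^{\fix}+2I^{\GM},
\]
and Lemma~\ref{lem:lb} applies.
\end{proof}

\section{Size and power of the scan}

From now on, the scheme is Gumbel-max or \tg. Under $H_0$ and given the text, $T_{L,u}+uM_L$ is binomial with parameters $(M_L,u)$. By Bernstein's inequality, \eqref{eq:rej} has probability at most $e^{-z}$. A union bound proves the size claim of Theorem~\ref{thm:test}.

Call a token $w$ a \emph{hit} if $Y(w)\ge1-u$. We will use the inequality
\begin{equation}\label{eq:mono}
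\E\bigl[Q(w\mid P,\zeta)\ind\{w\text{ is a hit}\}\bigr]\ge uP_w,
\end{equation}
which for \tg\ also holds given $g$. It follows from Chebyshev's association inequality, once we know that $Q(w\mid P,\zeta)$ is nondecreasing in $Y(w)$ when the rest of the seed is fixed. This is clear for Gumbel-max. For \tg, let $\pi$ and $\pi'$ solve \eqref{eq:ot} when one entry $Z_{bj}$ takes the values $s<s'$. The feasible set is the same in both problems. Adding the two optimality inequalities gives $(s'-s)\{\pi'(b,j)-\pi(b,j)\}\ge0$.

For $P\in\cP_a$, define
\[
D_P=1-Q(a\mid P,\zeta),\qquad D_P^u=Q(\{w\ne a:\ w\text{ is a hit}\}\mid P,\zeta).
\]

\begin{definition}
Let $x\in[\Delta,1]$ and $\gamma\in(0,1]$, and let $u\le1/2$ be dyadic. The scheme has an \emph{$(x,u,\gamma)$-spike} if, for each token $a$, there is an event $\cA$ determined by the seed such that, for all $P\in\cP_a$:
\begin{itemize}
\item[(S1)] $D_P\le x/\gamma$ on $\cA$;
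\item[(S2)] $\E[\ind_{\cA}D^u_P]\ge4u\Delta+\gamma ux$;
\item[(S3)] either $\eta\le\gamma\eps x/16$, or $u\wedge2\Delta\le ux/\gamma$.
\end{itemize}
The \emph{strength} of the spike is $\sigma=\gamma^6u\Psi(x)$. A \emph{weak spike} has $u(1-P_a)$ in place of $4u\Delta$ in (S2), and its strength is $\sigma=\gamma^6u\Psi_3(x)$.
\end{definition}

\begin{lemma}\label{lem:power}
Suppose that the scheme has a spike, or a weak spike, of strength $\sigma$. Then there is a depth $L$ in the grid such that, for all $z\ge1$ and all alternatives, \eqref{eq:rej} fails with probability at most $Cz/\sigma$. The constant $C$ is absolute.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to two moments.} Write $T_{L,u}=\sum_iX_i$, where $X_i=0$ if context $i$ has no witness. The $X_i$ are independent. Put $\mu=\E T_{L,u}$ and $v=u\E M_L$. When $\mu>0$, put $s_L=\mu\wedge(\mu^2/v)$.

Since $\E X_i^2\le\E X_i+2u\Pp(i\text{ has a witness})$, the variance of $T_{L,u}$ is at most $\mu+2v$. The inequalities of Chebyshev and Markov give
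\[
\Pp(T_{L,u}<\mu/2)\le12/s_L,\qquad\Pp\bigl(\sqrt{2uM_Lz}\ge\mu/4\bigr)\le32z/s_L.
\]
If $z\le s_L/4$, then \eqref{eq:rej} holds outside these two events. So it fails with probability at most $44z/s_L$, and this bound is trivial when $z>s_L/4$. It remains to find $L$ with $s_L\ge c\sigma$ for all alternatives.

\emph{Step 2: depth one.} An unwatermarked token is a hit with probability $u$. By \eqref{eq:mono} for $w=a$ and by (S2), a watermarked token is a hit with probability at least $u+\gamma ux$. Thus $\mu\ge K\eps\gamma ux$ and $v=uK$, which gives
\begin{equation}\label{eq:s1}
s_1\ge\gamma^2uK\eps^2x^2.
\end{equation}

\emph{Step 3: one repeated context.} Let $d=\eta\vee\eps x$. Consider a context with dominant token $a$, of which $\nu$ visits are inspected, where $2\le\nu\le\gamma^2/(32d)$. For a weak spike, assume that $\nu\ge3$. Dropping the index $i$, we claim that
\begin{equation}\label{eq:one}
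\E X\ge\gamma\nu\eps ux/8.
\end{equation}

Generate each visit by first deciding, with probability $\eps$, whether it is watermarked. Form the \emph{blank text} by replacing every watermarked token by $a$, and let $X^0$ be its score. The blank text is independent of the seed, so $\E X^0=0$. Define three events, all referring to the inspected visits.
\begin{itemize}
\item $F$: some watermarked token differs from $a$.
\item $G$: exactly one token differs from $a$, and it is watermarked and a hit. If $\nu=2$, it must be the second token.
\item $G^0$: the blank text has a witness, and this witness is a hit.
\end{itemize}
We have $X=X^0$ outside $F$, and $G\subset F$. Also $X\ge\ind_G-u$ and $X^0\le\ind_{G^0}$. Hence
\[
\E X=\E[(X-X^0)\ind_F]\ge\Pp(G)-u\Pp(F)-\Pp(F\cap G^0).
\]

Put $\kappa=\nu(\eps x/\gamma+2\eta)\le3\gamma/32$. By (S1) and independence of the visits given the seed,
\[
\Pp(G)\ge(1-\kappa)\,\eps\sum_t\E[\ind_{\cA}D^u_{P_t}].
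\]
Here $t$ ranges over $[\nu]$ if $\nu\ge3$, and $t=2$ if $\nu=2$. Moreover, $\Pp(F)\le\eps\sum_{t\le\nu}(1-P_t(a))$. Using (S2) and $x\ge\Delta$, we obtain
\[
\Pp(G)-u\Pp(F)\ge
\begin{cases}\nu\eps ux(\gamma-3\kappa),&\nu\ge3,\\ \eps ux(\gamma-5\kappa),&\nu=2.\end{cases}
\]
Both bounds are at least $\gamma\nu\eps ux/4$.

The blank text has a witness only if some unwatermarked token differs from $a$. So $\Pp(G^0)\le2\nu\eta u$. Under the first option in (S3), this is at most $\gamma\nu\eps ux/8$.

For the second option, condition on the blank text and on which visits are watermarked. Both are independent of the seed. The event that visit $t$ is watermarked and the blank text has a witness has probability at most $2\eps\nu\eta$. For any fixed token $w$, we have $\E[D_{P_t}\ind\{w\text{ is a hit}\}]\le u\wedge2\Delta$. Summing over $t$ gives
\[
\Pp(F\cap G^0)\le2\nu^2\eps\eta\,(u\wedge2\Delta)\le2\nu^2\eps\eta\,ux/\gamma\le\gamma\nu\eps ux/16.
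\]
This proves \eqref{eq:one} under either option.

\emph{Step 4: choice of depth.} At a depth $L\ge2$, a context has a witness only if some inspected token differs from $a$. This has probability at most $4\nu\eta$. Let $\nu_{\rm tot}$ be the total number of visits inspected. If Step 3 applies to every inspected context, then $\mu\ge\gamma\eps ux\,\nu_{\rm tot}/8$ and $v\le4u\eta\,\nu_{\rm tot}$. Therefore
\begin{equation}\label{eq:sL}
s_L\ge\frac{\gamma^2}{256}\,u\,\eps^2x^2\,\frac{\nu_{\rm tot}}d.
\end{equation}

If $d>\gamma^2/128$, then $S(d)/d\le K/d^2\le C\gamma^{-4}K$, and \eqref{eq:s1} suffices. Otherwise, let $L\ge4$ be the largest dyadic number not exceeding $\gamma^2/(32d)$. If it lies beyond the grid, replace it by the largest depth, which gives the same list. At this depth, $\nu_{\rm tot}\ge\gamma^2S_3(d)/64$. For a spike that is not weak we may also use depth $2$, where $\nu_{\rm tot}\ge S(d)-S_3(d)$. The largest of the resulting bounds \eqref{eq:s1} and \eqref{eq:sL} is at least $c\sigma$, and the depth that attains it does not depend on the alternative.
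\end{proof}

If $\sigma\to\infty$, the single test \eqref{eq:rej} with $z=\sqrt\sigma$ shows that $R\to0$. In that case $u\ge\sigma/(2n)\ge1/n$ eventually, so $u$ is in the grid. Algorithm~\ref{alg} with $\alpha=1/\log n$ has $z\asymp\log\log n$, so its total error vanishes if $\sigma/\log\log n\to\infty$. All the remaining positive statements, including those of Theorem~\ref{thm:test}, therefore follow once we exhibit spikes of the required strength.

\section{Construction of the spikes}

\subsection{Gumbel-max}

\begin{proof}[Proof of Theorem~\ref{thm:two}(a), positive part]
Take $x=1$ and a dyadic $u\in[\Delta,2\Delta)$, and let $\cA$ be the whole space. Given $Y(w)=y$, the token $w$ is selected with probability $y^{1/P_w-1}$. For $w\ne a$ we have $P_w\le2u$, so
\[
\E D^u_P=\sum_{w\ne a}P_w\{1-(1-u)^{1/P_w}\}\ge(1-e^{-1/2})\Delta\ge4u\Delta+u/8.
\]
Condition (S1) and the second option in (S3) are immediate. This is a $(1,u,1/8)$-spike, and its strength is of order $\Delta\Psi(1)=I^{\GM}$.
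\end{proof}

\subsection{A budget that does not bind}

Let $2\le m\le1/(2\Delta)$. Assume either that $\beta=1$, or that $\beta>0$ and $m$ is fixed. Relabel the block of $a$ as $1$, and let $\delta\le1-P_a$ be the mass of the other blocks. Eliminating row $1$ through the column sums turns the objective of \eqref{eq:ot} into a constant plus
\[
\sum_{b\ge2}\sum_j\pi(b,j)(Z_{bj}-Z_{1j}).
\]
This is maximized by placing all of row $b$ in the column $j_b$ that maximizes $Z_{bj}-Z_{1j}$. That choice defines a coupling, because $\delta\le1/m$. Its mutual information is at most $\delta(1+\log m)$. For fixed $m$, this is below $\beta H(P)\ge\beta(1-P_a)\log\frac1{2\Delta}$. For $\beta=1$, the constraint is vacuous. So this coupling is the almost surely unique solution of \eqref{eq:ot}.

The variables $E_{bj}=e^{-Z_{bj}}$ are standard exponential, and $j_b$ minimizes $E_{bj}/E_{1j}$. Given row $1$, the minimum is exponential with rate $\sum_jE_{1j}$. It is independent of $j_b$, whose law is proportional to $E_{1j}$. Hence $E_{bj_b}$ has the law of $E\Theta$, where $E$ is standard exponential and $\Theta\sim\mathrm{Beta}(2,m-1)$ is independent of $E$. A token sampled from block $b\ge2$ is therefore a hit with probability
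\[
f_m(u)=1-\E(1-u)^{1/\Theta}>u.
\]
Markov's inequality also gives $f_m(u)\ge1-2/(mu)$. Using \eqref{eq:mono} for the tokens in block $1$, and Assumption~\ref{ass:part}, we get
\begin{equation}\label{eq:slack}
\E D^u_P\ge u(1-P_a)+\vartheta\Delta\{f_m(u)-u\},\qquad D_P\le2m\Delta.
\end{equation}
In the next two proofs, $x=m\Delta$ and $\cA$ is the whole space.

\begin{proof}[Proof of Theorem~\ref{thm:two}(b), positive part]
Take $u=1/2$. By \eqref{eq:slack}, this is a weak spike for a small enough constant $\gamma$, with the second option in (S3). Its strength is at least $c\Psi_3(\Delta)=cI_3^{\fix}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
Let $256/\vartheta\le m\le1/(2\Delta)$, and take a dyadic $u\in[4/m,8/m)$. Then $f_m(u)-u\ge1/4$, $4u\Delta\le\vartheta\Delta/8$ and $4\Delta\le ux<8\Delta$. So \eqref{eq:slack} gives a spike with $\gamma=\vartheta/64$, whose strength is of order $\Delta\Psi(x)/x$.

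By the choice of $m$, we can bring $x$ within a constant factor of either $1$ or $1\wedge(\eta/\eps)$. Both of these numbers lie in $[\Delta,1]$. By \eqref{eq:reg} and \eqref{eq:sand}, one of the two choices has strength at least $cI^*$.
\end{proof}

\subsection{A binding budget}

Let $\beta\in(0,1)$ and $\liminf(\log m)/\ell>\beta$. Put $\Lambda=\ell\wedge\log m$. There is $c_0\in(0,1/2)$ such that eventually $\beta\ell\le(1-2c_0)\Lambda$. For a constant $C_0>0$ chosen below, let
\[
\bar k=\lfloor\log\{m\wedge(\ell/\Delta)\}-C_0\rfloor.
\]
Fix a token $a$ and relabel its block as $1$. For $b\ge2$ and integers $0\le k\le\bar k$, define
\[
\mathcal C_{bk}=\{j:\ Z_{bj}\in(k,k+1],\ Z_{b'j}\in(-1,0]\text{ for all }b'\ne b\},\qquad r_j=\max_{b\ge2}e^{Z_{bj}-Z_{1j}}.
\]
The sets $\mathcal C_{bk}$ are disjoint, and $\Pp(j\in\mathcal C_{bk})\ge2c_1e^{-k}$ for some $c_1=c_1(B)>0$. Let $\mathcal G$ be the event that
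\begin{itemize}
\item[(G1)] $a$ is alone in its block;
\item[(G2)] $|\mathcal C_{bk}|\ge c_1me^{-k}$ for all $b\ge2$ and $0\le k\le\bar k$;
\item[(G3)] $|\{j:r_j>t\}|\le4Bm/t$ for all $t>0$.
\end{itemize}

By the Chernoff bound, (G2) fails with probability at most $B\sum_{k\le\bar k}\exp(-c_1me^{-k}/4)$. Since $me^{-k}\ge e^{C_0+\bar k-k}$, this is at most $1/4$ for large $C_0$.

For (G3), note that $r_j$ has a continuous law with $\Pp(r_j>t)\le B/t$. The theorem of \citet{daniels} states that the empirical distribution function $F_m$ of $m$ i.i.d.\ uniform variables satisfies $\Pp(\sup_sF_m(s)/s>y)=1/y$ for $y\ge1$. So (G3) fails with probability at most $1/4$.

Since $g$ and $Z$ are independent, $\Pp(\mathcal G)\ge\vartheta/2$. The event $\mathcal G$ does not involve $J$ or $P$.

\begin{lemma}[The critical temperature]\label{lem:crit}
On $\mathcal G$, for every $P\in\cP_a$, the solution $\pi$ of \eqref{eq:ot} is unique. It is a row and column rescaling of $(e^{\lambda Z_{bj}})$ with $|\lambda-1|\le C/\ell$. Write $x_{bj}=m\pi(b,j)$. There is a block $b^*\ge2$ such that, for all $0\le k\le\bar k$,
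\[
1-x_{1j}\le C\Delta e^k/\ell\quad\text{for }j\in\textstyle\bigcup_b\mathcal C_{bk},\qquad
x_{b^*j}\ge c\Delta e^k/\ell\quad\text{for }j\in\mathcal C_{b^*k}.
\]
\end{lemma}

\begin{proof}
Let $\delta=1-P_a$. By (G1), this is the total mass of the blocks $b\ge2$. For $\lambda>0$, let $\pi^\lambda$ maximize $\lambda\sum\pi(b,j)Z_{bj}-\KL(\pi)$ over all couplings. By strict concavity it is unique, and hence continuous in $\lambda$. It is a row and column rescaling of $(e^{\lambda Z_{bj}})$ \citep[Chapter 4]{pc}. Its entries $x_{bj}=m\pi^\lambda(b,j)$ thus satisfy
\[
x_{bj}=x_{1j}A_be^{\lambda(Z_{bj}-Z_{1j})},\qquad\sum_bx_{bj}=1,
\]
with $A_b=0$ for blocks of zero mass. Put
\[
A=A_{b^*}=\max_{b\ge2}A_b,\qquad\rho=A/\delta,\qquad y_j=(1-x_{1j})/\delta.
\]
Write $\avg$ for the average over columns. Then $\avg y=1$ and $y_j\le m\wedge\delta^{-1}\le e^\Lambda$.

\emph{Step 1: the entropy spent.} By the chain rule for mutual information,
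\[
\KL(\pi^\lambda)=\delta\avg(y\log y)+\avg\Bigl(x_{1j}\log\frac{x_{1j}}{1-\delta}\Bigr)+\delta\iota,
\]
where $\iota\in[0,\log B]$ is the mutual information given that the block is not $1$. The middle term lies in $[0,\delta]$, by Jensen's inequality and $x_{1j}\le1$. Since $V$ is fixed, $H(P)=\delta\ell+O(\delta)$. Therefore
\begin{equation}\label{eq:cost}
\{\KL(\pi^\lambda)-\beta H(P)\}/\delta=\avg(y\log y)-\beta\ell+O(1).
\end{equation}

\emph{Step 2: two estimates.} Let $\tau=C_1/\ell$, with $C_1$ chosen below, and suppose that $|\lambda-1|\le\tau$. In Steps 2--4, the constants $C$ do not depend on $C_1$, provided that $\Delta$ is small in terms of $C_1$.

We have $y_j\le B\rho r_j^\lambda$. So (G3) gives
\begin{equation}\label{eq:tail}
\avg\ind\{y>t\}\le C(\rho/t)^{1/\lambda}\qquad(t>0).
\end{equation}
For $j\in\mathcal C_{b^*k}$, the largest of the numbers $A_be^{\lambda(Z_{bj}-Z_{1j})}$, $b\ge2$, is the one with $b=b^*$. It is at least $Ae^{\lambda k}$. Hence
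\begin{equation}\label{eq:low}
x_{b^*j}\ge B^{-1}(1\wedge Ae^{\lambda k})\qquad(j\in\mathcal C_{b^*k}).
\end{equation}
Let $k_1=\lfloor(1-c_0/2)\Lambda\rfloor\le\bar k$. Summing \eqref{eq:low} and using (G2) gives
\[
\delta\ge\frac{c_1}B\sum_{k=0}^{k_1}e^{-k}(1\wedge Ae^{\lambda k}).
\]
Here $e^{-k}\ge\Delta^{1-c_0/2}\gg\delta$, so none of the minima can equal $1$. It follows that
\begin{equation}\label{eq:rho}
\rho\sum_{k=0}^{k_1}e^{(\lambda-1)k}\le C.
\end{equation}
We take $C_1\ge2/\beta$, so that $\tau k_1\ge1$.

\emph{Step 3: $\lambda=1+\tau$ exceeds the budget.} By \eqref{eq:rho}, $\rho\le C\tau e^{-\tau k_1}$. Put $t_+=e^{(1-c_0)\Lambda}$. Integrating \eqref{eq:tail} over $(0,t_+)$ gives
\[
\avg(y\wedge t_+)\le\frac C\tau(\rho t_+^\tau)^{1/\lambda}\le C\tau^{-\tau/\lambda}e^{-\tau(k_1-\log t_+)/\lambda}\le Ce^{-C_1c_0\beta/4}.
\]
The last step uses $\tau^{-\tau/\lambda}\to1$, $\lambda\le4/3$ and $k_1-\log t_+\ge c_0\beta\ell/3$. For large $C_1$, the right side is at most $c_0/2$. Then $\avg(y\ind\{y>t_+\})\ge1-c_0/2$, and
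\[
\avg(y\log y)\ge(1-c_0/2)(1-c_0)\Lambda-1\ge\beta\ell+c_0\Lambda/2-1.
\]
By \eqref{eq:cost}, $\KL(\pi^{1+\tau})>\beta H(P)$.

\emph{Step 4: $\lambda=1-\tau$ stays below the budget.} Now \eqref{eq:rho} gives $\rho\le C\tau\le1$. Put $t_-=e^{\beta\ell/2}$. Integrating \eqref{eq:tail} over $(t_-,\infty)$ gives
\[
\avg(y-t_-)_+\le\frac C\tau\rho^{1/\lambda}t_-^{-\tau/\lambda}\le Ce^{-C_1\beta/2}.
\]
For large $C_1$, this is at most $\beta/8$. Then $\avg(y\ind\{y>2t_-\})\le\beta/4$. Since $\log y_j\le\ell$,
\[
\avg(y\log y)\le\log(2t_-)+\beta\ell/4=3\beta\ell/4+\log2.
\]
By \eqref{eq:cost}, $\KL(\pi^{1-\tau})<\beta H(P)$.

\emph{Step 5: conclusion.} Fix $C_1$, and allow the constants to depend on it. By continuity, $\KL(\pi^\lambda)=\beta H(P)$ for some $\lambda$ with $|\lambda-1|<\tau$. Every other feasible coupling has a strictly smaller penalized objective and no larger penalty. So $\pi^\lambda$ is the unique solution of \eqref{eq:ot}.

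We have $e^{|\lambda-1|s}\le C$ for $0\le s\le2\ell$. Thus \eqref{eq:rho} gives $\rho\le C/\ell$, and \eqref{eq:tail} gives
\[
1=\avg y\le\frac12+C\int_{1/2}^{e^\Lambda}(\rho/t)^{1/\lambda}dt\le\frac12+C\ell\rho^{1/\lambda}.
\]
Since $\ell^\lambda\asymp\ell$, it follows that $\rho\asymp1/\ell$, that is, $A\asymp\Delta/\ell$.

For $j\in\mathcal C_{bk}$ we have $r_j\le e^{k+2}$, so $1-x_{1j}\le BAr_j^\lambda\le C\Delta e^k/\ell$. The lower bound on $x_{b^*j}$ follows from \eqref{eq:low}, because $\Delta e^k/\ell\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}, positive parts]
For $k\le\bar k$, put $x=\Delta e^k/\ell$, take a dyadic $u\in[e^{-k},2e^{-k})$, and let
\[
\cA=\mathcal G\cap\{J\in\textstyle\bigcup_b\mathcal C_{bk}\}.
\]
By Lemma~\ref{lem:crit}, $D_P\le Cx$ on $\cA$. If $J\in\mathcal C_{b^*k}$, then every token of block $b^*$ is a hit, since its pivot is at least $1-e^{-k}$. The column $J$ is uniform and independent of $(g,Z)$. So (G2) and Lemma~\ref{lem:crit} give
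\[
\E[\ind_{\cA}D^u_P]\ge\frac\vartheta2\,c_1e^{-k}\cdot cx\ge c_2ux
\]
for a constant $c_2\in(0,1]$.

Call such a scale $x$ \emph{available} if $x\ge8\Delta/c_2$. At every available scale, $u\le1/2$ and $\Delta/\ell\le ux<2\Delta/\ell$. Also, (S1) and (S2) hold for all $\gamma\le\gamma_0$, where $\gamma_0>0$ is a constant. Every point of $[\Delta,\tilde x]$, where $\tilde x=1\wedge(m\Delta/\ell)$, is within a constant factor of an available scale.

For part (b), take $\gamma=1/(2\ell)$. The second option in (S3) then holds at every available scale, and the strength is at least $c\ell^{-7}\Delta\Psi(x)/x$. Use the available scales nearest to $\tilde x$ and to $\tilde x\wedge(\eta/\eps)$. By \eqref{eq:reg} and \eqref{eq:sand}, one of them has strength at least $c\ell^{-7}I(\tilde x)\ge c\ell^{-8}I(\bar x)$.

For part (a), the largest available scale is at least $e^{-C_0-1}$. Take the constant $\gamma=\gamma_0\wedge e^{-C_0-1}$. The second option in (S3) holds at the largest scale. The first option holds at every available $x\ge16\eta/(\gamma\eps)$. Take the smallest such $x$, or the largest scale if there is none. Since $\eta/\eps\ge2\Delta$, this scale is within a constant factor of $1\wedge(\eta/\eps)$.

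We therefore have spikes at $x\asymp1$ and at $x\asymp1\wedge(\eta/\eps)$, each of strength at least $c\ell^{-1}\Delta\Psi(x)/x$. By \eqref{eq:reg} and \eqref{eq:sand}, one of them has strength at least $cI^*/\ell$.
\end{proof}

\section{The phase diagram}

\begin{proof}[Proof of Corollary~\ref{cor:phase}]
Let $h<1$ and $\Delta\le y\le1/2$, and put $i_0=(ny)^h$, which tends to infinity. Splitting the sum at $i_0$ gives
\[
S(y)\lesssim i_0/y+n\,i_0^{1-1/h}\asymp n^hy^{h-1}.
\]
For a small constant $c$, all contexts with $i\le ci_0$ have $N_i\ge2/y\ge4$. Hence $S_3(y)\asymp S(y)\asymp n^hy^{h-1}$. This relation also holds with $h=1$ when $N_i\equiv3$. Substitution gives
\[
I^{\fix}\asymp I_3^{\fix}\asymp n^{h-hq-2p},\qquad
I^{\GM}\asymp n^{h-q-2p+(2-h)(p\wedge q)},\qquad
I^*\asymp n^{h-hq-2p+(p\wedge q)}.
\]
When $N_i\equiv1$, we have $S=0$. Then $I^{\fix}=I_3^{\fix}\asymp n^{1-2p-2q}$ and $I^{\GM}=I^*\asymp n^{1-2p-q}$.

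Each exponent is positive exactly under the corresponding inequality in Table~\ref{tab}, and negative under its strict reverse. Since $\ell\asymp\log n$, Theorems~\ref{thm:all}, \ref{thm:two} and~\ref{thm:opt} give the result.
\end{proof}

\end{document}
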